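# ENVELOPES FORMED BY AN INEQUALITY STATE CONSTRAINT IN SMOOTH DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S(x)=\max_{t\in T}f(x(t),t)$, where $T\subset R^m$ is compact. Kawasaki proved that, on a connected $T$ and apart from two trivial cases, the constraint $x(t)\ge a(t)$ forms an envelope in some continuous direction. We extend this theorem to nonlinear constraints and smooth directions. Take a boundary point of the active set that is interior to $T$ and at which $f_x\neq0$. If the data have Hölder smoothness $s\in(0,\infty]$, then a direction $y$ of smoothness $s/2$, supported near that point, satisfies $S(x+\varepsilon y)=S(x)+\varepsilon^2+O(\varepsilon^4)$ as $\varepsilon\to+0$. The contact may be arbitrarily degenerate, and the exponent $s/2$ is optimal. For affine constraints and for $C^\infty$ data, the remainder can be removed. If the data are $C^\infty$ and the contact has infinite order, every convex function on $R^N$ that is positively homogeneous of degree two occurs as a second-order term of $S$.

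## 1. Introduction

Our subject is the function

$$S(x):=\max_{t\in T}f(x(t),t),\qquad x\in C(T)^n, \tag{1.1}$$

where $T$ is a compact subset of $R^m$ and $f,f_x,f_{xx}$ are continuous on $R^n\times T$. The inequality $S(x)\le0$ expresses a state constraint. A model case is a clamped beam above an obstacle:

$$\text{Minimize }\int_0^1\ddot x^2dt\quad\text{subject to}\quad x=\dot x=0\ \text{ at } t=0,1,\qquad x(t)\ge a(t)\ \text{ on }[0,1].$$

Here $f(x,t)=a(t)-x$, which we call the one-sided constraint. A variation of $x$ in this problem must have two derivatives and respect the end conditions.

Kawasaki (1997a) expressed the upper second-order directional derivative of $S$ through the Hessians $f_{xx}$ and a correction $E(t)$, the envelope term. He then showed that the correction is really present (Theorem 4.2 there; see also Kawasaki (1997b)). If $T$ is connected, $x\ge a$, and neither $x\equiv a$ nor $x>a$ on $T$, then $y=-2\sqrt{x-a}$ satisfies

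$$S(x+\varepsilon y)=S(x)+\varepsilon^2\quad\text{for all small }\varepsilon\ge0. \tag{1.2}$$

This direction is usually not an admissible variation. It has a corner at each nondegenerate interior contact. Even for $C^\infty$ data, there may be no choice of signs that makes the square root $C^2$; see Bony et al. (2006). Thus the theorem does not decide whether envelopes occur in spaces of smooth functions.

We answer this question at the points of the active set that are interior to $T$, are limits of inactive points, and satisfy $f_x\ne0$. Nothing is assumed about the shape of the active set.

1. Data of Hölder smoothness $s\le\infty$ admit a direction of smoothness $s/2$, supported near such a point, for which (1.2) holds up to $O(\varepsilon^4)$. It holds exactly for affine constraints and for $C^\infty$ data (Theorem 4.2).
2. For $C^\infty$ data and contact of infinite order, every finite convex function that is positively homogeneous of degree two, in any number of variables, is a second-order term of $S$ along smooth directions (Theorem 4.4).
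3. For each finite $s$ and each $m$, directions smoother than $s/2$ may all fail to give a finite nonzero second derivative (Theorem 5.1). In four variables, even polynomial data may admit no smooth direction for which (1.2) holds with both signs of $\varepsilon$ (Theorem 5.2).

The envelope term originates in Kawasaki (1988a) (1988b). It was developed by Cominetti (1990), Ioffe (1991), Páles and Zeidan (1994), and Bonnans and Hermant (2009); see also Bonnans and Shapiro (2000). These works evaluate the term in a given direction or under structural hypotheses. At isolated nondegenerate contacts, smooth envelopes come from the reduction method of Wetterling (1970) and Hettich and Jongen (1978).

For degenerate contacts, the closest results we know concern square roots. Glaeser (1963) studied their first derivatives. Ray and Schmidt-Hieber (2017) and Jiang (2023) obtained half regularity under pointwise flatness inequalities. Trélat and Mortari (2026) treated the slack of a state constraint at junctions of finite order in one variable.

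A decomposition of $x-a$ into squares also gives a direction with a finite positive *upper* second derivative, though it does not by itself give (1.2). Half-regular decompositions exist for $s\le4$ (Fefferman and Phong (1978), MacDonald (2023)) and for $C^{2k}$ functions of one variable (Bony (2005)). They fail in general (Bony et al. (2006)). We avoid this obstruction by constructing a function that lies below the square root, touches it at enough points, and may be negative elsewhere.

## 2. Notation and second-order directional derivative

For a fixed $x$, put

$$u(t):=S(x)-f(x(t),t)\ge0,\qquad T(x):=\{t\in T;\ u(t)=0\}.$$

Theorem 2.2 of Kawasaki (1997a) gives $S'(x;y)=\max\{f_x(x(t),t)y(t);\ t\in T(x)\}$. As in that paper, we set

$$\overline S''(x;y):=\limsup_{\varepsilon\to+0}\frac{S(x+\varepsilon y)-S(x)-\varepsilon S'(x;y)}{\varepsilon^2}.$$

A *junction point* is a point of $T(x)$ that is interior to $T$ and is a limit of points of $T\setminus T(x)$. It may be isolated in $T(x)$.

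Write $s\in(0,\infty)$ as $k+\alpha$, with $k$ an integer and $0<\alpha\le1$. Then $\mathrm{Lip}(s)$ denotes the local Hölder class $C^{k,\alpha}$, and $\mathrm{Lip}(\infty):=C^\infty$. Thus $\mathrm{Lip}(q)=W^{q,\infty}_{loc}$ for a positive integer $q$. We use the following standard facts. These classes are closed under products and under left composition with smooth functions. A $\mathrm{Lip}(r)$ function of a $\mathrm{Lip}(s)$ map is $\mathrm{Lip}(r)$ when $s\ge\max\{r,1\}$. The implicit function theorem holds in $\mathrm{Lip}(s)$ for $s>1$.

We write $B(\rho)=\{t\in R^m;\ |t|\le\rho\}$ and $z_+=\max\{z,0\}$. The letters $c,C$ denote positive constants that may change from line to line. The first lemma is a Landau–Kolmogorov inequality.

**LEMMA 2.1.** *Let $1<\sigma<\infty$ and $u\in\mathrm{Lip}(\sigma)$ near $B(R)$. There is $C$ such that, for $0<h\le\rho\le R$ and integers $0\le j<\sigma$,*

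$$\max_{B(\rho)}|D^ju|\le C\Big(h^{-j}\max_{B(\rho)}|u|+h^{\sigma-j}\Big).$$

PROOF. Each $t\in B(\rho)$ lies in a closed ball $B'\subset B(\rho)$ of radius $h$. On $B'$, the Taylor polynomial of $u$ at $t$, with all terms of degree less than $\sigma$, is bounded by $\max_{B(\rho)}|u|+Ch^\sigma$. Rescale $B'$ to the unit ball and use the equivalence of norms on polynomials of bounded degree. ∎

**LEMMA 2.2.** *Let $r=l+\beta$, with $l\ge0$ an integer and $0<\beta\le1$. Let $V(0)=0$, and let $V$ be $C^{l+1}$ on a punctured ball about $0$, with $|D^jV(t)|\le C|t|^{r-j}$ for $j\le l+1$. Then $V\in\mathrm{Lip}(r)$ on the ball.*

PROOF. We have $D^jV(t)=o(|t|)$ for $j<l$, and $D^lV(t)\to0$. So $V$ is $C^l$, with vanishing derivatives at $0$. If $|t-\tilde t|\ge|t|/2$, then $|t|,|\tilde t|\le3|t-\tilde t|$, and the bound for $j=l$ gives $|D^lV(t)-D^lV(\tilde t)|\le C|t-\tilde t|^\beta$. Otherwise the mean value theorem bounds this difference by $C|t|^{\beta-1}|t-\tilde t|\le C|t-\tilde t|^\beta$. ∎

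The next lemma is a special case of Kawasaki's formula. We include a direct proof.

**LEMMA 2.3.** *For the one-sided constraint, suppose that $T(x)=\{0\}$ and that $0$ is not isolated in $T$. For $y\in C(T)$, put $Y=y(0)-y$. Then*

$$\overline S''(x;y)=\limsup_{t\to0,\ t\neq0}\frac{Y(t)_+^2}{4u(t)}. \tag{2.1}$$

PROOF. The numerator in the definition of $\overline S''$ equals $\max_T(\varepsilon Y-u)\ge0$. Its maximizers tend to $0$ with $\varepsilon$, and $\varepsilon Y-u\le\varepsilon^2Y_+^2/(4u)$ for $t\ne0$. This proves "$\le$". If the right side of (2.1) is positive, take $t_i\to0$ realizing it and put $\varepsilon_i=2u(t_i)/Y(t_i)$. Then $\varepsilon_i\to+0$, and the preceding inequality is an equality at $(\varepsilon_i,t_i)$. ∎

## 3. A regular minorant of the square root

**THEOREM 3.1.** *Let $0<s\le\infty$, and let $u\ge0$ be of class $\mathrm{Lip}(s)$ on an open neighbourhood $U$ of $0\in R^m$. Assume that $u(0)=0$ and that $u$ vanishes identically on no neighbourhood of $0$. Then there is $\eta\in\mathrm{Lip}(s/2)$, with compact support in $U$, such that*

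(a) *$\eta(0)=0$ and $\eta\le\sqrt u$ on $U$;*

(b) *for every sufficiently small $\lambda>0$, there is a segment $I_\lambda\subset U$ on which $\eta=\sqrt u$ and for which $u(I_\lambda)=[\lambda/2,\lambda]$.*

PROOF. Fix $B(R)\subset U$. For $0<\lambda\le\max_{B(R)}u$, let $t_\lambda$ be a point of $\{u=\lambda\}$ nearest to $0$, and put $\rho(\lambda)=|t_\lambda|$. By the intermediate value theorem, $u\le\lambda$ on $B(\rho(\lambda))$, the function $\rho$ is strictly increasing, and $\rho(\lambda)\to0$ as $\lambda\to0$. Let $J_\lambda$ be the part of the segment $[0,t_\lambda]$ that starts at the last point where $u=\lambda/2$. Then $u(J_\lambda)=[\lambda/2,\lambda]$.

If $s\le1$, then $\sqrt u\in\mathrm{Lip}(s/2)$. We multiply it by a cutoff and take $I_\lambda=J_\lambda$. Here and below, a cutoff is a function in $C_c^\infty(U)$ with values in $[0,1]$ that equals $1$ near $0$. From now on let $s>1$.

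*Case 1: all derivatives of $u$ of order less than $s$ vanish at $0$.*

Put $\sigma=s$ if $s<\infty$, and let $\sigma\in(1,\infty)$ be arbitrary if $s=\infty$. The constants below depend on $\sigma$, but the function $\eta$ will not.

Since $u(t)\le C|t|^\sigma$, we have $\rho(\lambda)\ge c\lambda^{1/\sigma}$. Lemma 2.1 with $h=c\lambda^{1/\sigma}$ gives

$$|D^ju|\le C\lambda^{1-j/\sigma}\quad\text{on }B(\rho(\lambda)),\qquad j<\sigma. \tag{3.1}$$

On the segment $[0,t_{2\lambda}]$, the function $u$ gains at least $\lambda$ between the radii $\rho(\lambda)$ and $\rho(2\lambda)$. Hence (3.1) with $j=1$ gives

$$\rho(2\lambda)-\rho(\lambda)\ge c\lambda^{1/\sigma}. \tag{3.2}$$

Put $\lambda_i=2^{-i}$, $r_i=\rho(4\lambda_i)$ and $R_i=\rho(8\lambda_i)$ for $i\ge i_0$, where $i_0$ is large. Choose a smooth $\theta:R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and set

$$\theta_i(t)=\theta\left(\frac{|t|^2-r_i^2}{R_i^2-r_i^2}\right).$$

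Then $\theta_i=1$ on $B(r_i)$ and $\theta_i=0$ outside $B(R_i)$. By (3.2),

$$|D^j\theta_i|\le C(R_i-r_i)^{-j}\le C\lambda_i^{-j/\sigma}.$$

Choose a smooth $\psi\ge0$ that vanishes outside $(1/2,2)$ and satisfies $\sum_{i\in Z}\psi(2^i\tau)=1$ for $\tau>0$. Define

$$\eta_i=\theta_i\sqrt u\,\psi(u/\lambda_i),\qquad \eta=\sum_{i\ge i_0}\eta_i. \tag{3.3}$$

Clearly $0\le\eta\le\sqrt u$, and $\eta$ is supported in $B(R)$.

Suppose that $t\in J_\lambda$ and $\psi(u(t)/\lambda_i)\ne0$. Then $\lambda/4<\lambda_i<2\lambda$. For small $\lambda$ it follows that $i\ge i_0$ and $|t|\le\rho(\lambda)\le r_i$, so $\theta_i(t)=1$. Thus (b) holds with $I_\lambda=J_\lambda$.

It remains to check the regularity. We have $\eta_i=\lambda_i^{1/2}\theta_i\Psi(u/\lambda_i)$, where $\Psi(\tau)=\sqrt\tau\,\psi(\tau)$ is smooth with compact support. By (3.1), $|D^j(u/\lambda_i)|\le C\lambda_i^{-j/\sigma}$ on $B(R_i)$. The chain and product rules give

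$$|D^j\eta_i|\le C\lambda_i^{1/2-j/\sigma},\qquad j<\sigma. \tag{3.4}$$

Write $\sigma/2=l+\beta$ with $0<\beta\le1$. Since $\sigma>1$, we have $l+1<\sigma$. By (3.4), the series (3.3) converges in $C^l$. With $h_i=\lambda_i^{1/\sigma}$, the same estimate gives

$$|D^l\eta_i(t)-D^l\eta_i(\tilde t)|\le C\min\{h_i^\beta,\ h_i^{\beta-1}|t-\tilde t|\}\le C|t-\tilde t|^\beta .$$

On the support of $\eta_i$ we have $\lambda_i/2\le u\le2\lambda_i$, so each point lies in at most three supports. Summing at most six nonzero differences, we obtain $\eta\in\mathrm{Lip}(\sigma/2)$. This settles Case 1, including $s=\infty$.

In the remaining cases, the Taylor expansion of $u$ has a lowest nonzero homogeneous part, of degree less than $s$. That part is nonnegative, so its degree is an even number $2d\ge2$. After a rotation, the coefficient of $t_1^{2d}$ is positive. Write $t=(t_1,t')$, with $t'$ absent if $m=1$. It suffices to find $\eta\in\mathrm{Lip}(s/2)$ near $0$ such that

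$$\eta\le\sqrt u,\qquad \eta(t_1,0)=\sqrt{u(t_1,0)}\quad\text{for small }t_1\ge0. \tag{3.5}$$

Indeed, multiplication by a cutoff preserves (3.5). We then take $I_\lambda$ on the positive $t_1$-axis, ending at the first point where $u=\lambda$ and starting at the last earlier point where $u=\lambda/2$.

*Case 2: $d=1$, so that $s>2$.*

We use the splitting step of Fefferman and Phong (1978). Near $0$, the equation $\partial_1u=0$ defines $t_1=\varphi(t')$, with $\varphi\in\mathrm{Lip}(s-1)$ and $\varphi(0)=0$. Put $\zeta=t_1-\varphi(t')$ and

$$H=\int_0^1\partial_1u(\varphi(t')+\tau\zeta,t')\,d\tau,\qquad 
\kappa=\int_0^1(1-\tau)\,\partial_1^2u(\varphi(t')+\tau\zeta,t')\,d\tau .$$

Then $\zeta,H\in\mathrm{Lip}(s-1)$ and $\kappa\in\mathrm{Lip}(s-2)$, with $\kappa>0$ near $0$. Taylor's formula gives

$$H=\zeta\kappa,\qquad u(t)=u(\varphi(t'),t')+\zeta^2\kappa .$$

Hence $\eta=\zeta\sqrt\kappa$ satisfies (3.5). Where $\zeta\ne0$, differentiating $\eta^2=\zeta H$ gives

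$$D\eta=\frac{\kappa D\zeta+DH}{2\sqrt\kappa}.$$

Where $\zeta=0$, the continuity of $\kappa$ gives $D\eta=\sqrt\kappa\,D\zeta$ and $DH=\kappa D\zeta$, so the formula holds there too. Its right side belongs to $\mathrm{Lip}(s-2)$. Thus $\eta\in\mathrm{Lip}(s-1)\subset\mathrm{Lip}(s/2)$.

*Case 3: $d\ge2$.*

If $s=\infty$, put $P=u$. Otherwise let $P$ be the Taylor polynomial of $u$ at $0$, with all terms of degree less than $s$. For small $\delta>0$, both $u$ and $P$ are at least $c|t|^{2d}$ on the double cone

$$\Gamma=\{t;\ 0<|t|<\delta,\ |t'|<\delta|t_1|\}.$$

Their derivatives of order $j<s$ are $O(|t|^{2d-j})$. Therefore

$$|D^j\sqrt u|+|D^j\sqrt P|\le C|t|^{d-j}\quad\text{on }\Gamma,\qquad j<s. \tag{3.6}$$

On $\Gamma$, put $w=(\operatorname{sgn}t_1)^d\sqrt P$ and $W=(\operatorname{sgn}t_1)^d(\sqrt u-\sqrt P)$.

Since $P$ is smooth and vanishes to order $2d$, we can write

$$P(t_1,0)=t_1^{2d}g_0(t_1),\qquad D_{t'}P(t_1,0)=t_1^{2d-1}g_1(t_1),$$

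where $g_0,g_1$ are smooth and $g_0(0)>0$. The first-order Taylor polynomial of $w$ in the variable $t'$ is

$$\ell(t)=t_1^d\sqrt{g_0(t_1)}+\frac{t_1^{d-1}\,g_1(t_1)\cdot t'}{2\sqrt{g_0(t_1)}}.$$

This function is smooth on a full neighbourhood of $0$, and $|\ell(t)|\le C|t|^d$. Because $d\ge2$, (3.6) bounds $D^2w$. Hence

$$\ell\le w+C|t'|^2\quad\text{on }\Gamma. \tag{3.7}$$

Let $\chi$ be smooth on $R^m\setminus\{0\}$ and homogeneous of degree $0$. Choose it equal to $1$ where $|t'|\le\delta|t_1|/3$ and to $0$ where $|t'|\ge2\delta|t_1|/3$. Put $V=\chi W$, extended by zero to $\{|t|<\delta\}$.

If $s=\infty$, then $V=0$. If $s<\infty$, then $|D^j(u-P)|\le C|t|^{s-j}$. Writing $\sqrt u-\sqrt P=(u-P)/(\sqrt u+\sqrt P)$ and using (3.6), we get

$$|D^jV|\le C|t|^{s-d-j}\le C|t|^{s/2-j},\qquad j<s.$$

In either case $V\in\mathrm{Lip}(s/2)$, by Lemma 2.2, and $|V|\le C|t|^d$.

Now define

$$\eta=\ell+V-A|t'|^2,$$

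where $A$ is a large constant. Where $0\neq t$ and $|t'|\le\delta|t_1|/3$, (3.7) gives $\eta\le w+W\le\sqrt u$, with equalities when $t'=0$ and $t_1>0$. At the other points near $0$ we have $|t'|\ge c|t|$, so

$$\eta\le C|t|^d-Ac^2|t|^2\le0$$

for large $A$. Since $\eta(0)=0$, this proves (3.5). ∎

## 4. Envelope

The following example shows how the negative part of $\eta$ is used.

**EXAMPLE 4.1.** On the unit ball of $R^3$, let $x-a$ be Motzkin's form

$$u=t_1^6+t_2^4t_3^2+t_2^2t_3^4-3t_1^2t_2^2t_3^2 .$$

It is nonnegative, but it is not a sum of squares of polynomials. Put $\eta=t_1^3-|t'|^2$. Where $\eta\ge0$, we have $|t'|^2\le t_1$, and so

$$\eta^2\le t_1^6-t_1^3|t'|^2\le t_1^6-\tfrac34t_1^2|t'|^4\le u.$$

Equality holds on the positive $t_1$-axis. The polynomial direction $y=-2\eta$ therefore gives $S(x+\varepsilon y)=\max_T(2\varepsilon\eta-u)=\varepsilon^2$ for $0\le\varepsilon\le1$.

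**THEOREM 4.2.** *Let $t_0$ be a junction point with $f_x(x(t_0),t_0)\ne0$, and let $0<s\le\infty$. Assume that, near $t_0$, the function $f(x(t),t)$ is $\mathrm{Lip}(s)$ and the function $f_x(x(t),t)$ is $\mathrm{Lip}(s/2)$. Then, for every open neighbourhood $U\subset T$ of $t_0$, there is $y\in\mathrm{Lip}(s/2)^n$ with compact support in $U$ such that*

$$S(x+\varepsilon y)=S(x)+\varepsilon^2+O(\varepsilon^4)\qquad(\varepsilon\to+0), \tag{4.1}$$

$$y(t)=0\quad\text{or}\quad f_x(x(t),t)y(t)<0\qquad\text{for each }t\in T(x). \tag{4.2}$$

*The direction can be chosen so that the remainder in (4.1) is zero for all small $\varepsilon\ge0$ in each of the following cases:*

(i) *$f$ is affine in its first variable;*

(ii) *for $t$ near $t_0$, $f(\xi,t)=\Phi(\xi,b(t))$, where $\Phi$ is $C^\infty$ and the vector functions $x,b$ are $\mathrm{Lip}(s)$.*

Case (ii), with $b(t)=t$, includes all $C^\infty$ data. By (4.2), $y$ vanishes at every point of $T(x)$ where $S'(x;y)=0$ is attained. So the Hessians contribute nothing to Kawasaki's formula, and the whole of $\varepsilon^2$ is due to the envelope term.

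PROOF. Shrink $U$ so that the regularity assumptions hold there, and so that $p(t):=f_x(x(t),t)e>0$ on $U$ for a fixed $e\in R^n$. Take $\eta$ from Theorem 3.1 at $t_0$, and put $y=2\eta e/p$. Both are extended by zero. Since $\eta\le0$ on $T(x)$, (4.2) holds. Taylor's formula gives, for $t\in T$ and $0\le\varepsilon\le1$,

$$\big|f(x(t)+\varepsilon y(t),t)-S(x)+u(t)-2\varepsilon\eta(t)\big|\le C_0\varepsilon^2\eta(t)^2 . \tag{4.3}$$

Let $\varepsilon$ be small. Where $\eta\le0$, (4.3) gives $f(x+\varepsilon y,t)\le S(x)$. Where $\eta>0$, we have $u\ge\eta^2$, and hence

$$f(x+\varepsilon y,t)-S(x)\le2\varepsilon\eta-(1-C_0\varepsilon^2)\eta^2\le\frac{\varepsilon^2}{1-C_0\varepsilon^2}.$$

By (b), some point has $u=\varepsilon^2$ and $\eta=\varepsilon$. At that point the left side is at least $\varepsilon^2-C_0\varepsilon^4$. This proves (4.1). In case (i) we may take $C_0=0$.

In case (ii) we change the factor $2/p$. Write $\omega=(\xi,b)$ and $\omega(t)=(x(t),b(t))$, and put

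$$G(z,\omega)=\Phi(\xi+ze,b)-\Phi(\xi,b)=zG_1(z,\omega),\qquad p(\omega)=G_z(0,\omega).$$

The function $G_1$ is smooth, with $G_1(0,\omega)=p(\omega)$. There is $z_0>0$ such that $G_z>0$ and $zG_{zz}-G_z<0$ for $|z|\le z_0$ and $\omega$ near $\omega(t_0)$.

For small $\lambda>0$, we maximize $(G(z,\omega)-\lambda)/z^2$ over $0<z\le z_0$. Its derivative is $z^{-3}(zG_z-2G+2\lambda)$, and the expression in parentheses is strictly decreasing in $z$. With $z=\lambda\zeta$, that expression vanishes exactly when

$$\zeta\,(G_z-2G_1)(\lambda\zeta,\omega)+2=0.$$

At $\lambda=0$ this equation reads $2-p\zeta=0$. It therefore has a smooth positive solution $\zeta(\lambda,\omega)$ near $(0,\omega(t_0))$, with $\zeta(0,\omega)=2/p$. Define

$$M(\lambda,\omega)=\frac{\zeta G_1(\lambda\zeta,\omega)-1}{\zeta^2}.$$

This function is smooth, and $M(0,\omega)=p^2/4>0$. The maximum in question equals $M/\lambda$. Thus

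$$G(z,\omega)-\lambda\le M(\lambda,\omega)\,z^2/\lambda\quad(0<z\le z_0),\qquad\text{with equality at }z=\lambda\zeta. \tag{4.4}$$

Shrink $U$ so that these statements apply at $(\lambda,\omega)=(u(t),\omega(t))$ for $t\in U$, and then choose $\eta$. From now on, $M$ and $\zeta$ are evaluated at this argument. Put $y=\eta M^{-1/2}e$. It belongs to $\mathrm{Lip}(s/2)^n$ and satisfies (4.2). On $U$,

$$f(x(t)+\varepsilon y(t),t)-S(x)=G(\varepsilon\eta M^{-1/2},\omega(t))-u(t).$$

For small $\varepsilon$, this is nonpositive where $\eta\le0$. Where $\eta>0$, (4.4) bounds it by $\varepsilon^2\eta^2/u\le\varepsilon^2$. Outside $U$ we have $y=0$. Hence $S(x+\varepsilon y)\le S(x)+\varepsilon^2$.

The value $\varepsilon^2$ is attained at any point where $\eta=\sqrt u>0$ and $\sqrt u\,\zeta\sqrt M=\varepsilon$. Take $\lambda=3\varepsilon^2/2$. On $I_\lambda$, the function $u$ takes both values $3\varepsilon^2/4$ and $3\varepsilon^2/2$, while $\zeta\sqrt M=1+O(\varepsilon^2)$. The intermediate value theorem supplies the required point. ∎

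For the one-sided constraint we obtain the smooth form of Kawasaki's theorem.

**COROLLARY 4.3.** *Let $T$ be the closure of a bounded connected open set $\Omega\subset R^m$. Let $x,a\in C(T)$ satisfy $x\ge a$, with $x-a\in\mathrm{Lip}(s)$ on $\Omega$ for some $0<s\le\infty$. Assume that neither $x\equiv a$ nor $x>a$ on $\Omega$. Then some $y\in\mathrm{Lip}(s/2)$ with compact support in $\Omega$ satisfies $S(x+\varepsilon y)=\varepsilon^2$ for all small $\varepsilon\ge0$.*

PROOF. The set $\{t\in\Omega;\ x(t)=a(t)\}$ is a nonempty, proper, relatively closed subset of $\Omega$. It is therefore not open, so it contains a junction point. Apply Theorem 4.2 (i). ∎

The construction takes place in one chart. So the corollary also holds on a compact connected smooth manifold without boundary, where the exceptions are precisely Kawasaki's two trivial cases.

Next we consider contact of infinite order. For $C^\infty$ data, this occurs whenever $t_0$ is a limit of interior points of $T(x)$, for example at an end of an active interval.

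**THEOREM 4.4.** *Assume the hypotheses of Theorem 4.2 with $s=\infty$, and assume that all derivatives of $u$ vanish at $t_0$. Let $Q:R^N\to R$ be convex and positively homogeneous of degree two. Then there are $y_1,\dots,y_N\in C_c^\infty(U)^n$ such that*

$$S\Big(x+\sum_{j=1}^N\xi_jy_j\Big)=S(x)+Q(\xi)+o(|\xi|^2)\qquad(\xi\to0). \tag{4.5}$$

*The functions $y_j$ vanish on $T(x)$.*

PROOF. Convexity and homogeneity give $Q\ge0$. The function $\sqrt Q$ is the gauge of the convex set $\{Q\le1\}$. It is therefore the support function of a compact convex set $K$ containing $0$.

Let $k_0,k_1,\dots$ be dense in $K$, and let $\nu(i)$ be the exponent of $2$ in the positive integer $i$. Choose $\vartheta\in C_c^\infty(-1/2,1/2)$ with $0\le\vartheta\le1$ and $\vartheta(0)=1$. For $\lambda>0$, put

$$\gamma(\lambda)=\sum_{i\ge1}\vartheta\big((\log\lambda)^2-i\big)\,k_{\nu(i)}\in K.$$

For $\lambda\le1/2$ we have $|\gamma^{(j)}(\lambda)|\le C_j\lambda^{-j}|\log\lambda|^j$. The curve also has the following property:

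$$\text{for each }\delta\in(0,1),\quad \gamma([\mu,(1+\delta)\mu])\ \text{ is $\delta$-dense in $K$ for all small }\mu>0. \tag{4.6}$$

Indeed, choose $J$ so that $k_0,\dots,k_J$ are $\delta$-dense. The range of $(\log\lambda)^2$ on $[\mu,(1+\delta)\mu]$ is an interval whose length tends to infinity as $\mu\to0$. Among any $2^{J+1}$ consecutive positive integers, $\nu$ takes all the values $0,\dots,J$.

Shrink $U$ and choose $e,p$ as in the proof of Theorem 4.2. Take $\eta$ from (3.3), so that $0\le\eta\le\sqrt u$. Put $Y=\eta\,\gamma(u)$, with $Y=0$ where $u=0$. By (3.1), (3.4) and the bounds on $\gamma$,

$$|D^j(\eta_i\,\gamma(u))|\le C\,i^j\lambda_i^{1/2-j/\sigma},\qquad j<\sigma.$$

Since $\sigma$ is arbitrary, $Y=\sum_i\eta_i\gamma(u)$ belongs to $C_c^\infty(U)^N$. Define $y_j=2Y_je/p$. As in (4.3), uniformly in $t$,

$$f\Big(x+\sum\xi_jy_j,t\Big)-S(x)=-u+2\,\xi\cdot Y+O(|\xi|^2\eta^2). \tag{4.7}$$

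We have $u\ge\eta^2$ and $\xi\cdot Y\le\eta\sqrt{Q(\xi)}$. Hence (4.7) is at most $Q(\xi)/(1-C|\xi|^2)$.

For the lower bound, use $t=t_0$ if $Q(\xi)=0$. Otherwise put $\mu=Q(\xi)\le C|\xi|^2$ and fix $\delta\in(0,1)$. For small $\xi$, (4.6) gives $\lambda\in[\mu,(1+\delta)\mu]$ with $\xi\cdot\gamma(\lambda)\ge\sqrt\mu-\delta|\xi|$. At a point where $u=\lambda$ and $\eta=\sqrt\lambda$, (4.7) is at least

$$\mu-(\sqrt\lambda-\sqrt\mu)^2-2\delta\sqrt\lambda\,|\xi|-C\lambda|\xi|^2\ \ge\ Q(\xi)-C\delta|\xi|^2-C|\xi|^4 .$$

The constants do not depend on $\delta$, so (4.5) follows. ∎

If $f$ is affine in its first variable, then $S$ is convex. In that case no other function $Q$ that is positively homogeneous of degree two can occur in (4.5).

For the one-sided constraint on any connected compact metric space with $u\not\equiv0$, the same computation with $\eta=\sqrt u$ gives (4.5) with continuous $y_j$, whatever the order of contact. For smooth directions the order does matter. If $T=[-1,1]$ and $x-a=t^2$, then Lemma 2.3 gives $\overline S''(x;y)=\dot y(0)^2/4$, a quadratic form of rank one.

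## 5. Sharpness

Throughout this section the constraint is one-sided, with $x=0$ and $a=-u$.

**THEOREM 5.1.** *For every $m\ge1$ and $0<s<\infty$, there is a nonnegative $u\in\mathrm{Lip}(s)$ on $T=B(1/2)$, vanishing only at $0$, such that*

$$\overline S''(x;y)\in\{0,+\infty\}\quad\text{whenever }y\in\mathrm{Lip}(r)\text{ and }r>s/2.$$

PROOF. Put $u(t)=|t|^s/\log(1/|t|)$ and $u(0)=0$. Lemma 2.2 gives $u\in\mathrm{Lip}(s)$.

We may assume $r<\infty$. Then $Y=y(0)-y=P+O(|t|^r)$ for a polynomial $P$ with $P(0)=0$. The function $\mu(\rho)=\max_{|t|=\rho}P(t)_+$ is semialgebraic. By its Puiseux expansion, it either vanishes for all small $\rho$ or is asymptotic to $c\rho^\kappa$ for some $c,\kappa>0$. Since $r>s/2$,

$$\max_{|t|=\rho}\frac{Y(t)_+}{\sqrt{u(t)}}=\mu(\rho)\,\rho^{-s/2}\sqrt{\log(1/\rho)}+o(1).$$

This tends to $+\infty$ if $\mu(\rho)\sim c\rho^\kappa$ with $\kappa\le s/2$, and to $0$ otherwise. Lemma 2.3 completes the proof. ∎

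The next theorem shows that the restriction to $\varepsilon\ge0$ in Theorem 4.2 is necessary. It uses the quartic of Choi and Lam (1977). Substitution of powers into such polynomials also appears in the sums-of-squares counterexamples of Benoist (2021).

**THEOREM 5.2.** *There are a ball $T$ about $0\in R^4$ and a polynomial $u$, with $u(0)=0$ and $u>0$ on $T\setminus\{0\}$, having the following property. If $y\in C^\infty$ and both $\overline S''(x;y)$ and $\overline S''(x;-y)$ are finite, then both are zero.*

PROOF. Consider

$$F_0(z)=z_0^4+z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2-4z_0z_1z_2z_3 .$$

By the arithmetic–geometric mean inequality, $F_0\ge0$, and its zeros form seven lines.

We first check that a quadratic form $q$ with $q^2\le CF_0$ is zero. Restriction to the $z_j$-axis and to the $(z_0,z_j)$-plane excludes the monomials $z_j^2$ and $z_0z_j$ for $j=1,2,3$. Thus $q$ is a combination of $z_0^2,\ z_1z_2,\ z_2z_3,\ z_3z_1$. It vanishes whenever $z_1,z_2,z_3\in\{\pm1\}$ and $z_0=z_1z_2z_3$, and this forces $q=0$.

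Take a linear form that is not identically zero on any of the seven lines, and choose linear coordinates $X_1,\dots,X_4$ close to it. Write $F_0(z)=F(X)$. At each nonzero zero of $F$, the four coordinates are then all positive or all negative. Define

$$u=u_0+g,\qquad u_0(t)=F(t_1^2,t_2^3,t_3^7,t_4^{43}),\qquad g(t)=t_1^4\,t_2\,t_3^5\,t_4^{41}.$$

Put $(d_1,\dots,d_4)=(2,3,7,43)$ and $L=1806$. Give $t_\nu$ the weight $w_\nu=L/d_\nu$. The weights are $903,602,258,42$, and their sum is $L-1$. The polynomial $u_0$ has weight $4L$, and $g$ has weight $7226=4L+2$. Write each small $t\ne0$ as $t_\nu=\tau^{w_\nu}\theta_\nu$, with $|\theta|=1$ and $\tau>0$.

If $u_0(\theta)=0$, then $\theta_1^2,\theta_2^3,\theta_3^7,\theta_4^{43}$ are all positive, so $g(\theta)>0$. By compactness of the sphere, for small $\tau$,

$$c\tau^{4L+2}\le u(t)\le C\tau^{4L}. \tag{5.1}$$

Choose $T$ small enough that (5.1) holds on $T\setminus\{0\}$.

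Suppose that both upper derivatives are finite. Lemma 2.3 shows that $Y=y(0)-y$ satisfies $Y^2\le Cu$ near $0$. Let $Y_j$ be the part of weight $j$ in the Taylor series of $Y$. By (5.1), $Y_j=0$ for $j<2L$. Dividing $Y^2\le Cu$ by $\tau^{4L}$ and letting $\tau\to0$, we get $Y_{2L}^2\le Cu_0$.

Modulo $d_\nu$, the weight $w_\nu$ is $-1$ and the other weights are $0$. So the weight of $t_1^{i_1}\cdots t_4^{i_4}$ is congruent to $-i_\nu$.

In a monomial of weight $2L$, each $i_\nu$ is therefore divisible by $d_\nu$. Hence $Y_{2L}=q(t_1^2,t_2^3,t_3^7,t_4^{43})$ for a quadratic form $q$. We have $q^2\le CF$ on $\{X_1\ge0\}$, and thus everywhere by evenness. So $Y_{2L}=0$.

A monomial of weight $2L+1$ would have $i_\nu\ge d_\nu-1$ for every $\nu$. Its weight would then be at least $4L-(L-1)=3L+1$, which is impossible. So $Y_{2L+1}=0$ as well.

Taylor's formula now gives $Y=O(\tau^{2L+2})$. By (5.1), $Y^2/u=O(\tau^2)$, and Lemma 2.3 gives the assertion. ∎

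For $m=1$ there is no such example, because the function constructed in Theorem 3.1 then satisfies $|\eta|\le\sqrt u$. We have not decided the cases $m=2,3$.

Finally, the junction point must be interior to $T$. Take $T=[0,1]$ and $u(t)=t$. The direction $-2\sqrt t$ forms Kawasaki's envelope, whereas Lemma 2.3 gives $\overline S''(x;y)=0$ for every Lipschitz $y$.

## References

Benoist, O. (2021), "On the bad points of positive semidefinite polynomials", arXiv:2103.16134.

Bonnans, J.F. and Hermant, A. (2009), "No-gap second-order optimality conditions for optimal control problems with a single state constraint and control", *Math. Program.*, vol. 117, 21–50.

Bonnans, J.F. and Shapiro, A. (2000), *Perturbation Analysis of Optimization Problems.* Springer, New York.

Bony, J.-M. (2005), "Sommes de carrés de fonctions dérivables", *Bull. Soc. Math. France*, vol. 133, 619–639.

Bony, J.-M., Broglia, F., Colombini, F. and Pernazza, L. (2006), "Nonnegative functions as squares or sums of squares", *J. Funct. Anal.*, vol. 232, 137–147.

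Choi, M.D. and Lam, T.Y. (1977), "Extremal positive semidefinite forms", *Math. Ann.*, vol. 231, 1–18.

Cominetti, R. (1990), "Metric regularity, tangent sets, and second-order optimality conditions", *Appl. Math. Optim.*, vol. 21, 265–287.

Fefferman, C. and Phong, D.H. (1978), "On positivity of pseudo-differential operators", *Proc. Nat. Acad. Sci. U.S.A.*, vol. 75, 4673–4674.

Glaeser, G. (1963), "Racine carrée d'une fonction différentiable", *Ann. Inst. Fourier*, vol. 13, 203–210.

Hettich, R.P. and Jongen, H.Th. (1978), "Semi-infinite programming: conditions of optimality and applications", in J. Stoer (ed.), *Optimization Techniques 2*, Springer.

Ioffe, A. (1991), "Variational analysis of a composite function: a formula for the lower second order epi-derivative", *J. Math. Anal. Appl.*, vol. 160, 379–405.

Jiang, F. (2023), "Roots, trace, and extendability of flat nonnegative smooth functions", arXiv:2306.16183.

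Kawasaki, H. (1988a), "An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems", *Math. Program.*, vol. 41, 73–96.

Kawasaki, H. (1988b), "The upper and lower second order directional derivatives of a sup-type function", *Math. Program.*, vol. 41, 327–339.

Kawasaki, H. (1997a), "First- and second-order directional derivatives of a max-type function induced from an inequality state constraint", *Bull. Inform. Cybernet.*, vol. 29.

Kawasaki, H. (1997b), "One-sided phase constraint $x(t)\ge0$ forms an envelope", *RIMS Kôkyûroku*, no. 981.

MacDonald, S.F. (2023), "Sum of squares decompositions in Hölder spaces", arXiv:2309.07275.

Páles, Z. and Zeidan, V. (1994), "Nonsmooth optimum problems with constraints", *SIAM J. Control Optim.*, vol. 32, 1476–1502.

Ray, K. and Schmidt-Hieber, J. (2017), "A regularity class for the roots of nonnegative functions", *Ann. Mat. Pura Appl.*, vol. 196, 2091–2103.

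Trélat, E. and Mortari, D. (2026), "State-constrained optimal control with the theory of functional connections: squared slacks and junction exponents", arXiv:2611.13047.

Wetterling, W. (1970), "Definitheitsbedingungen für relative Extrema bei Optimierungs- und Approximationsaufgaben", *Numer. Math.*, vol. 15, 122–136.
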